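# Convergence rate of the modulus-based circulant and skew-circulant splitting iteration for almost all active sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known convergence bound for the modulus-based circulant and skew-circulant splitting (MCSCS) method, and the parameter $\alpha^*$ that minimizes it, depend on the extreme eigenvalues of the Toeplitz matrix. We ask whether the actual rate does. Assume that both parts of the splitting are positive definite and that enough inner sweeps are taken. We prove that, for all but a fraction $1/n$ of the active sets, the local rate is bounded in terms of a trimmed spectrum, in which on the order of $n/\ln n$ eigenvalues, counted with logarithmic weights, are discarded. A global bound, which also involves the dynamic range of the solution, holds if the iterates are clipped to a box containing the solution or if the matrix entries decay fast enough. For symmetric matrices with a power-law spectrum of exponent $\gamma\neq0$ and exact inner solves, $\alpha^*$ has asymptotic factor $1-\Theta(n^{-|\gamma|/2})$ for every active set. Another parameter attains $1-\Omega((\ln n)^{-|\gamma|/2})$ for almost all of them, and this order is best possible when $\gamma>0$.

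**Key words.** linear complementarity problem, Toeplitz matrix, modulus-based iteration, random active set, optimal parameter

**AMS subject classifications.** 65F10, 90C33, 15B05

## 1. Introduction

Linear complementarity problems (LCPs) with Toeplitz matrices arise in elastic contact, and their matrices are often ill-conditioned. Wu and Li [16] combined the modulus reformulation of Bai [2] with the circulant and skew-circulant splitting of Ng [10] to obtain the MCSCS method. For a symmetric matrix $A$ their analysis selects $\alpha^*=\sqrt{\lambda_{\min}\lambda_{\max}}$. With exact inner solves, this gives the contraction factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=\kappa(A)$. The same parameter occurs in Dong and Jiang [6]; see [9] for a recent survey.

With exact inner solves the method is a Peaceman–Rachford iteration, for which Giselsson and Boyd [8] showed that this factor is tight in the worst case. Boley [3] and Raghunathan and Di Cairano [11] gave analyses of the related ADMM that depend on the active set. The global rate in [11] also involves the distance of the inactive variables from their bounds. Rangan, Schniter, and Fletcher [12] analyzed a related iteration that tolerates ill-conditioning when the matrix is rotationally invariant. Dudeja, Sen, and Lu [7] extended such analyses to randomly signed matrices with generic singular vectors, for a fixed number of steps as $n\to\infty$.

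In this paper we ask: *for a given Toeplitz matrix and a typical active set, do the extreme eigenvalues determine the speed of MCSCS, and is $\alpha^*$ the right parameter?* For a positive diagonal matrix both answers are yes, whatever the active set. For Toeplitz matrices both can fail by an exponential margin.

Our main bound, Theorem 3.4, holds for each $n\ge2$ and each Toeplitz matrix satisfying the positivity hypothesis of [16]. It needs neither symmetry nor a generating function. Only the active set is random, much as signs are random in average-case studies of pivoting [14]. We are not aware of an earlier bound of this kind. The proof rests on two facts: the slowly damped vectors form a subspace that is spread over all coordinates, and a slow error requires a vector near this subspace that is small on the active set or on its complement. The sampling argument that excludes this goes back to Rudelson [13] and to Candès and Romberg [4].

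Section 2 fixes the notation, and Section 3 proves the convergence theorem. Section 4 treats the choice of $\alpha$ and the sharpness of the bound. Section 5 analyzes the test problem of [16], and Section 6 concludes.

## 2. Preliminaries

Let $A=(a_{r-s})\in\mathbb R^{n\times n}$, $n\ge2$. The problem LCP$(q,A)$ asks for $z\ge0$ with $w=Az+q\ge0$ and $z^Tw=0$. Let $U$ be the cyclic downshift matrix, and let $V$ be the same matrix with corner entry $-1$. Then $A=C+S$ with
$$C=\tfrac12\sum_{|k|<n}a_kU^k,\qquad S=\tfrac12\sum_{|k|<n}a_kV^k. \tag{2.1}$$
These matrices are normal. The eigenvalues of $2C$ and $2S$, taken together, are
$$\varphi_j=\sum_{|k|<n}a_ke^{\mathrm ik\theta_j},\qquad \theta_j=\pi j/n,\quad -n<j\le n.$$
**Throughout, as in [16], $C$ and $S$ are positive definite**, that is, $\operatorname{Re}\varphi_j>0$ for all $j$.

For $y\in\mathbb R^n$ put $\hat y_j=(2n)^{-1/2}\sum_ky_ke^{\mathrm ik\theta_j}$. For a sequence $(g_j)$, define $T[g]$ by
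$$v^TT[g]y=\sum_jg_j\overline{\hat v_j}\hat y_j.$$
This is the leading $n\times n$ block of a circulant matrix of order $2n$ with eigenvalues $g_j$, and $A=T[\varphi]$.

We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the Loewner order, and $\ln_+=\max(\ln,0)$. A *signature matrix* is a diagonal matrix with diagonal entries $\pm1$.

**Lemma 2.1** (See [2]). *Let $\alpha>0$. If $(z^*,w^*)$ solves LCP$(q,A)$, then $x^*=\frac12(z^*-w^*/\alpha)$ solves $(\alpha I+A)x=(\alpha I-A)|x|-q$. Conversely, a solution $x^*$ gives $z^*=|x^*|+x^*$ and $w^*=\alpha(|x^*|-x^*)$.*

**Lemma 2.2** (See [15, Theorem 1.1]). *Let $X_i$ be independent positive semidefinite random matrices of order $d$ with $\|X_i\|\le\mu$ and $\sum_i\mathbb EX_i\succeq\tau I$. Then $\sum_iX_i\succeq\frac\tau2I$ with probability at least $1-de^{-\tau/(8\mu)}$.*

For $\alpha>0$ set
$$K=K_\alpha=(\alpha I+A)^{-1}(\alpha I-A),\qquad \psi_j=\frac{|\alpha+\varphi_j|^2}{4\alpha\operatorname{Re}\varphi_j}\ge1,\qquad \Psi=T[\psi].$$
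Then $\|K\|<1$, and $\Psi\succeq I$ is real symmetric. For $m\ge0$ define the *trimmed maximum*
$$t_m(\alpha)=\min\Big\{t\ge1:\ \sum_j\ln_+(\psi_j/t)\le m\Big\}. \tag{2.2}$$
Thus $t_0=\max_j\psi_j$. For $m>0$, a value above the threshold is charged only the logarithm of its excess ratio.

## 3. Convergence for almost all active sets

**Method 1** (MCSCS [16]). Choose $\alpha,\sigma>0$ and $x^0\in\mathbb R^n$. For $k=0,1,\dots$:

*Step 1:* Put $r=(\alpha I-A)|x^k|-q$ and $y=x^k$.

*Step 2:* Repeat $l_k$ times: solve
$$((\alpha+\sigma)I+C)y'=(\sigma I-S)y+r,\qquad ((\alpha+\sigma)I+S)y''=(\sigma I-C)y'+r,$$
and replace $y$ by $y''$.

*Step 3:* Put $x^{k+1}=y$.

In the *clipped method* with bound $R$, Step 3 takes instead the nearest point of $[-R,R]^n$ to $y$.

Let $e^k=x^k-x^*$, and write $|x^k|-|x^*|=E_ke^k$ with $E_k$ diagonal and $\|E_k\|\le1$. Where $e_i^k=0$, we take $(E_k)_{ii}=\operatorname{sign}x_i^*$. Method 1 satisfies
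$$e^{k+1}=\big(KE_k+W^{l_k}(I-KE_k)\big)e^k, \tag{3.1}$$
where
$$W=((\alpha+\sigma)I+S)^{-1}(\sigma I-C)((\alpha+\sigma)I+C)^{-1}(\sigma I-S).$$
We have $\rho(W)<1$ by [16, Section 4].

If $x^*$ has no zero entry, then near $x^*$ the matrix $E_k$ equals $D=\operatorname{diag}(\operatorname{sign}x^*)$. The $2^n$ signature matrices $D$ correspond to the possible active sets. We call $\rho(KD)$ the *asymptotic factor*; it refers to exact inner solves.

**Lemma 3.1.** *We have $I-K^TK\succeq\Psi^{-1}$ and $I-KK^T\succeq\Psi^{-1}$.*

*Proof.* Let $u=(\alpha I+A)y$. Then
$$\|u\|^2-\|Ku\|^2=4\alpha y^TAy=4\alpha\sum_j\operatorname{Re}\varphi_j\,|\hat y_j|^2.$$
For real $v$, the Cauchy–Schwarz inequality gives
$$(v^Tu)^2=\Big|\sum_j(\alpha+\varphi_j)\overline{\hat v_j}\hat y_j\Big|^2\le(v^T\Psi v)\big(\|u\|^2-\|Ku\|^2\big).$$
Taking $v=\Psi^{-1}u$ proves the first claim. Replacing $A$ by $A^T$ conjugates the $\varphi_j$ and leaves $\Psi$ unchanged, which proves the second. □

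The next lemma uses the Toeplitz structure through a finite form of Szegő's bound on the prediction error.

**Lemma 3.2.** *Let $t=t_m(\alpha)$. There is an orthogonal projector $\Pi$ such that*
$$\Pi_{ii}\le 4m/n\quad\text{for all }i,\qquad I-\Pi\preceq2t\,\Psi^{-1}.$$

*Proof.* Put $g_j=\max(1,\psi_j/t)$ and $G=T[g]$. Then $G\succeq I$, $\Psi\preceq tG$, and $\prod_jg_j\le e^m$. Let $G_k$ be the leading block of order $k$, and let $p_k=\det G_k/\det G_{k-1}$. Since $G_k$ is symmetric Toeplitz,
$$1/p_k=(G_k^{-1})_{kk}=(G_k^{-1})_{11}.$$

The formula $(G^{-1})_{ii}=\max_y(2y_i-y^TGy)$ shows that a diagonal entry of the inverse cannot increase on passing to a principal submatrix. Hence $p_1\ge p_2\ge\cdots$. Take $k=\lceil n/2\rceil$. Interlacing with the circulant of order $2n$, together with $g_j\ge1$, yields
$$p_k^k\le\det G_k\le\prod_jg_j\le e^m.$$
Every index $i$ is an endpoint of a block of $k$ consecutive indices in $\{1,\dots,n\}$. Therefore
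$$(G^{-1})_{ii}\ge1/p_k\ge e^{-2m/n}\ge1-2m/n.$$

Let $\Pi$ be the spectral projector of $G$ for the eigenvalues greater than $2$. Then $\Pi\preceq2(I-G^{-1})$ and $I-\Pi\preceq2G^{-1}\preceq2t\Psi^{-1}$. □

For disjoint index sets $I_+$ and $I_-$, let $P_\pm$ be the coordinate projectors. For $0<\vartheta\le1$, call a diagonal matrix $E$ with $\|E\|\le1$ *$\vartheta$-admissible* if
$$1\pm E_{ii}\ge\vartheta(1\mp E_{ii})\qquad(i\in I_\pm).$$
If $x_i^k$ and $x_i^*$ have opposite signs and $x_i^*>0$, then
$$\frac{1+(E_k)_{ii}}{1-(E_k)_{ii}}=\frac{|x_i^*|}{|x_i^k|}.$$
The case $x_i^*<0$ is symmetric. Consequently, for $0<\delta\le R$,
$$\pm x_i^*\ge\delta\text{ on }I_\pm,\quad\|x^k\|_\infty\le R\quad\Longrightarrow\quad E_k\text{ is }(\delta/R)\text{-admissible}. \tag{3.2}$$

**Lemma 3.3.** *Suppose that $\frac12\Psi^{-1}+\vartheta P_\pm\succeq\omega I$ for both signs, where $\omega>0$. Then $\|KEK\|^2\le1/(1+4\omega)$ for every $\vartheta$-admissible $E$.*

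*Proof.* Let $v=Ku$, $y=Ev$, and $z=Ky$. Since $(I-K^TK)^2\succeq0$, Lemma 3.1 gives
$$\|u\|^2-\|v\|^2\ge v^T(I-KK^T)v\ge v^T\Psi^{-1}v,\qquad \|y\|^2-\|z\|^2\ge y^T\Psi^{-1}y.$$
Admissibility gives $1-E_{ii}^2\ge\vartheta(1\mp E_{ii})^2$ on $I_\pm$, so
$$\|v\|^2-\|y\|^2\ge\vartheta\|P_+(v-y)\|^2+\vartheta\|P_-(v+y)\|^2.$$
Adding these inequalities and using the parallelogram law, we obtain
$$\|u\|^2-\|z\|^2\ge\sum_\pm(v\mp y)^T\big(\tfrac12\Psi^{-1}+\vartheta P_\pm\big)(v\mp y)\ge2\omega(\|v\|^2+\|y\|^2)\ge4\omega\|z\|^2.\qquad\square$$

**Theorem 3.4.** *Fix $\alpha,\sigma>0$ and $0<\tau\le\frac12$, and put*
$$m=\frac{\tau n}{96\ln n},\qquad t=t_m(\alpha).$$
*Assign the indices independently to $I_+$, to $I_-$, or to neither, each of the first two outcomes having probability at least $\tau$. With probability at least $1-1/n$, the following statements hold simultaneously for all $0<\delta\le R$ and all $q$ whose solution satisfies*
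$$\pm x_i^*\ge\delta\ \ (i\in I_\pm),\qquad\|x^*\|_\infty\le R.$$

*(a) Every signature matrix $D$ that equals $\pm1$ on $I_\pm$ satisfies*
$$\rho(KD)\le1-\frac{\tau}{25t}.$$
*Let $\eta=\tau/(50t)$. If $\|e^0\|\le\delta/2$ and $\|W^{l_k}\|\le\eta/8$ for all $k$, then Method 1 satisfies $\|e^{2k}\|\le(1-3\eta)^k\|e^0\|$.*

*(b) Let $\eta=\frac\tau{50}\min(1/t,\delta/R)$, and let $\|W^{l_k}\|\le\eta/8$ for all $k$. Then the clipped method with bound $R$ satisfies $\|e^{2k}\|\le(1-3\eta)^k\|e^0\|$ for every $x^0$.*

*(c) Suppose that $\sum_k(1+|k|)^\beta|a_k|\le b$ with $\frac12<\beta\le1$, and put*
$$H=\max\{t,(R/\delta)^{2\beta/(2\beta-1)}\}.$$
*There is a constant $c=c(\alpha,\sigma,b,\beta,\tau)$ such that Method 1, without clipping, satisfies*
$$\|e^k\|_\infty\le cRH\,e^{-k/(cH)}$$
*whenever $\|x^0\|_\infty\le R$ and $l_k\ge c\ln(2H)$ for all $k$.*

For $\tau=\frac12$ the theorem concerns all but a fraction $1/n$ of the $2^n$ active sets. Smaller $\tau$ allows unbalanced sets and degenerate indices.

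*Proof.* Take $\Pi$ from Lemma 3.2. Apply Lemma 2.2, on the range of $\Pi$, to the decomposition of $\Pi P_\pm\Pi$ into one independent term for each index. Here $\mu=4m/n=\tau/(24\ln n)$. Outside an event of probability $2n^{-2}\le1/n$, both signs satisfy
$$\|P_\pm\Pi x\|^2\ge\tfrac\tau2\|\Pi x\|^2\quad\text{for all }x.$$
The rest of the proof is deterministic.

Since $\|P_\pm\Pi x\|\le\|P_\pm x\|+\|(I-\Pi)x\|$, we have
$$\|x\|^2\le\frac5\tau\big(\|P_\pm x\|^2+\|(I-\Pi)x\|^2\big)\le\frac5\tau\,x^T(P_\pm+2t\Psi^{-1})x.$$
Put $\eta=\frac\tau{50}\min(1/t,\vartheta)\le\frac1{100}$. The hypothesis of Lemma 3.3 then holds with $4\omega=10\eta$, and so
$$\|KEK\|\le(1+10\eta)^{-1/2}\le1-4\eta \tag{3.3}$$
for all $\vartheta$-admissible $E$. If $E$ is $\vartheta$-admissible, $\|E'\|\le1$, and $\|Z\|,\|Z'\|\le\eta/4$, it follows that
$$\|(KE+Z)(KE'+Z')\|\le1-3\eta. \tag{3.4}$$

(a) The matrix $D$ is $1$-admissible, and $\rho(KD)^2\le\|KDK\|$. Hence (3.3) gives the first claim.

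For the second, the term $W^{l_k}(I-KE_k)$ in (3.1) has norm at most $\eta/4$. If $\|e^{2k}\|\le\delta/2$, then $\|e^{2k+1}\|<\delta$. Thus $E_{2k+1}$ equals $\pm1$ on $I_\pm$ and is $1$-admissible. Now use (3.4) and induction.

(b) Clipping multiplies the right-hand side of (3.1) on the left by a diagonal matrix $\Gamma_k$ with entries in $[0,1]$. By (3.2), $E_{k+1}$ is $(\delta/R)$-admissible. So is $E_{k+1}\Gamma_k$, since each admissibility condition defines an interval containing $0$. Now apply (3.4).

(c) We bound the iterates by conjugating with weights, as in Combes and Thomas [5]. Let $L=L_0H^{1/\beta}$, where $L_0\ge1$ will be fixed below. With $d$ the distance modulo $n$, put
$$\Lambda_s=\operatorname{diag}_i\big((1+d(i,s)/L)^{-\beta}\big),\qquad N(e)=\max_s\|\Lambda_se\|.$$
Because $\beta>\frac12$,
$$\|e\|_\infty\le N(e)\le c_\beta\sqrt L\,\|e\|_\infty,\qquad c_\beta^2=3/(2\beta-1).$$

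Write $\tilde X=\Lambda_sX\Lambda_s^{-1}$. The ratio of two weights at distance at most $|k|$ differs from $1$ by at most $(|k|/L)^\beta$. By (2.1),
$$\|\tilde C-C\|,\ \|\tilde S-S\|\le\varepsilon/2,\qquad\varepsilon=bL^{-\beta}.$$
Take $L_0$ so large that $\varepsilon\le\alpha/2$. From $K=2\alpha(\alpha I+A)^{-1}-I$ we get $\|\tilde K-K\|\le4\varepsilon/\alpha$.

For $X=\tilde C$ or $X=\tilde S$ we have $\|X\|\le b+\alpha$ and $y^TXy\ge-\frac\alpha4\|y\|^2$. Hence
$$\|((\alpha+\sigma)I+X)y\|^2-\|(\sigma I-X)y\|^2=(\alpha+2\sigma)(\alpha\|y\|^2+2y^TXy)\ge\tfrac12\alpha(\alpha+2\sigma)\|y\|^2.$$
Thus $\|(\sigma I-X)((\alpha+\sigma)I+X)^{-1}\|\le\varrho<1$. The matrix $\tilde W$ is similar, via $(\alpha+\sigma)I+\tilde S$, to the product of these two factors. Therefore $\|\tilde W^l\|\le c_0\varrho^{2l}$, where $c_0$ and $\varrho$ depend only on $\alpha,\sigma,b$.

Put $R_1=2c_\beta\sqrt L\,R\ge N(e^0)$ and $\vartheta=\delta/(3R_1)$. By the definition of $H$, the corresponding $\eta$ satisfies $\eta\ge c'L_0^{-1/2}/H$ with $c'=c'(\beta,\tau)>0$. On the other hand, $\varepsilon=bL_0^{-\beta}/H$. Since $\beta>\frac12$, we can fix $L_0$ so that $4\varepsilon/\alpha\le\eta/8$. For $c$ large, $l_k\ge c\ln(2H)$ then implies $3\|\tilde W^{l_k}\|\le\eta/8$. Hence (3.1) becomes
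$$\Lambda_se^{k+1}=(KE_k+Z_{k,s})\Lambda_se^k,\qquad\|Z_{k,s}\|\le\eta/4.$$

If $N(e^{2k})\le R_1$, then $N(e^{2k+1})\le2R_1$, and so $\|x^{2k+1}\|_\infty\le3R_1$. By (3.2) and (3.4),
$$N(e^{2k+2})\le(1-3\eta)N(e^{2k}).$$
Induction gives $\|e^k\|_\infty\le2R_1(1-3\eta)^{\lfloor k/2\rfloor}$. The claim follows, since $\sqrt L\le\sqrt{L_0}\,H$. □

## 4. Optimal parameters

Theorem 3.4 suggests choosing $\alpha$ to make $t_m(\alpha)$ small. One FFT and one sort evaluate this quantity, whether or not $A$ is symmetric. In the rest of this section $A$ is symmetric, with eigenvalues $\lambda_1\le\dots\le\lambda_n$.

**Proposition 4.1.** *Let $0<\underline\varphi\le\overline\varphi$ satisfy*
$$\sum_j\big(\ln_+(\underline\varphi/\varphi_j)+\ln_+(\varphi_j/\overline\varphi)\big)\le m.$$
*Then $\alpha=(\underline\varphi\,\overline\varphi)^{1/2}$ gives $t_m(\alpha)\le(\overline\varphi/\underline\varphi)^{1/2}$.*

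*Proof.* We have
$$\psi_j\le\max(\varphi_j/\alpha,\alpha/\varphi_j)=(\overline\varphi/\underline\varphi)^{1/2}\max(\varphi_j/\overline\varphi,\underline\varphi/\varphi_j).$$
Now use (2.2). □

The classical formula is thus retained, but it is applied to the trimmed spectrum. To compare it with $\alpha^*=\sqrt{\lambda_1\lambda_n}$, we need lower bounds for the asymptotic factor.

**Lemma 4.2.** *Let the signature matrix $D$ have $n_-$ negative entries, and let $0<r<1$. If $K-rD$ or $-K-rD$ is positive definite on a subspace of dimension greater than $n_-$, then $\rho(KD)>r$. In particular, for every $D$ and $\alpha$,*
$$1-\rho(K_\alpha D)\le2\min\big\{\alpha/\lambda_{\lceil n/2\rceil},\ \lambda_{\lfloor n/2\rfloor+1}/\alpha\big\}. \tag{4.1}$$

*Proof.* Since $\|K\|<1$, the symmetric matrix $\pm K-D$ is nonsingular and has exactly $n_-$ positive eigenvalues. The matrix $\pm K-rD$ has more. Hence $\pm K-sD$ is singular for some $s\in(r,1)$, and $\pm s$ is an eigenvalue of $KD$.

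For (4.1), replace $D$ by $-D$ if necessary, so that $n_-\le n/2$. On a subspace of dimension $\lfloor n/2\rfloor+1$ we have $-K\succeq(1-2\alpha/\lambda_{\lceil n/2\rceil})I$. On another such subspace, $K\succeq(1-2\lambda_{\lfloor n/2\rfloor+1}/\alpha)I$. Apply the first claim, using $D\preceq I$. □

We say that a family of symmetric Toeplitz matrices has a *power-law spectrum* of exponent $\gamma\ne0$ if, for fixed $c_1,c_2>0$,
$$c_1h_j^\gamma\le\varphi_j\le c_2h_j^\gamma,\qquad h_j=(1+|j|)/n. \tag{4.2}$$
The constants in $\lesssim$ and $\asymp$ below depend only on $\gamma,c_1,c_2$.

**Theorem 4.3.** *Assume (4.2), and let $n$ be sufficiently large.*

*(a) For every signature matrix $D$,*
$$1-\rho(K_{\alpha^*}D)\asymp n^{-|\gamma|/2}.$$

*(b) There is an $\alpha\asymp(\ln n)^{-\gamma/2}$ such that, for all but a fraction $1/n$ of the matrices $D$,*
$$1-\rho(K_\alpha D)\gtrsim(\ln n)^{-|\gamma|/2}.$$

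*(c) If $\gamma>0$, then for all but a fraction $1/n$ of the matrices $D$,*
$$\sup_{\alpha>0}\big(1-\rho(K_\alpha D)\big)\lesssim(\ln n)^{-\gamma/2}.$$

*Proof.* We begin with two observations.

First, fewer than $n/4$ indices have $h_j<\frac18$, and all the others have $\varphi_j\asymp1$. By interlacing, $\lambda_k$ lies between the $k$th and the $(k+n)$th smallest $\varphi_j$. Hence both middle eigenvalues in (4.1) are $\asymp1$, and
$$1-\rho(K_\alpha D)\lesssim\min(\alpha,1/\alpha). \tag{4.3}$$

Second, if $\gamma>0$, then any $L$ consecutive indices support a unit vector $y$ with
$$\|Ay\|\lesssim L^{-\gamma}. \tag{4.4}$$
To construct it, let $s=\lceil\gamma\rceil$, sample the function $(u(1-u))^{s+1}$ at $u=k/(L+1)$ for $1\le k\le L$, and normalize. The $s$th difference of $y$, extended by zero, has norm $\lesssim L^{-s}$. Hence $\sum_j\theta_j^{2s}|\hat y_j|^2\lesssim L^{-2s}$. Since $\varphi_j^2\lesssim L^{-2\gamma}(1+(L\theta_j)^{2s})$ and $\|Ay\|^2\le\sum_j\varphi_j^2|\hat y_j|^2$, we obtain (4.4).

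(a) If $\gamma>0$, then $\lambda_n\asymp1$, and $\lambda_1\asymp n^{-\gamma}$ by (4.2) and by (4.4) with $L=n$. If $\gamma<0$, then $\lambda_1\asymp1$, and the constant test vector gives $\lambda_n\ge\varphi_0/2$, so $\lambda_n\asymp n^{-\gamma}$. In both cases $\alpha^*\asymp n^{-\gamma/2}$ and $\kappa\asymp n^{|\gamma|}$. Combine (4.3) with $\rho(KD)\le\|K\|=1-2/(\sqrt\kappa+1)$.

(b) Take $\tau=\frac12$ and $r=m/(2|\gamma|)\asymp n/\ln n$. Then
$$|\gamma|\sum_j\ln_+\frac r{1+|j|}\le2|\gamma|\int_0^r\ln\frac ru\,du=m. \tag{4.5}$$
So Proposition 4.1 applies with
$$(\underline\varphi,\overline\varphi)=\begin{cases}(c_1(r/n)^\gamma,\ 2^\gamma c_2),&\gamma>0,\\ (2^\gamma c_1,\ c_2(r/n)^\gamma),&\gamma<0.\end{cases}$$
Now use Theorem 3.4(a).

(c) Let $L=\lfloor\frac12\log_2n\rfloor$. The fraction of signature matrices without $L$ consecutive entries $+1$ is at most $\exp(-2^{-L}\lfloor n/L\rfloor)\le1/n$. Let $D$ have such a run, and take $y$ from (4.4) supported in it.

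Let $c_3$ be a large constant. For $\alpha\le c_3L^{-\gamma/2}$ the claim follows from (4.3). For larger $\alpha$, put $F=I-K=2(\alpha I+A)^{-1}A$. Then
$$0\preceq F\preceq(2-\xi)I,\qquad\xi=\frac{2\alpha}{\alpha+\lambda_n}\gtrsim c_3L^{-\gamma/2},$$
and
$$\|Fy\|\le\varepsilon:=2\|Ay\|/\alpha\lesssim c_3^{-1}L^{-\gamma/2}.$$
Fix $c_3$ so that $4\varepsilon<\xi$. For large $n$ we also have $3\varepsilon<1$.

Let $x=uy+v$, where $u\in\mathbb R$ and $Dv=-v$. Then $x^TFx\le2\varepsilon u^2+(2-\xi+\varepsilon)\|v\|^2$. Therefore
$$x^T\big(K-(1-3\varepsilon)D\big)x=3\varepsilon u^2+(2-3\varepsilon)\|v\|^2-x^TFx\ge\varepsilon u^2+(\xi-4\varepsilon)\|v\|^2.$$
These vectors form a subspace of dimension $n_-+1$. Lemma 4.2 gives $1-\rho(KD)<3\varepsilon\lesssim L^{-\gamma/2}$. □

Part (c) shows that the order $n/\ln n$ of $m$ in Theorem 3.4 cannot be increased. A larger order, inserted in the proof of (b), would contradict (c).

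**Remark 4.4.** For fixed $\alpha$ we have $\psi_j=O(h_j^{-|\gamma|})$, so (4.5) gives $t_m(\alpha)=O((\ln n)^{|\gamma|})$.

As an illustration, take the banded matrices with symbol $(2-2\cos\theta)^s+n^{-2s}$, where $s\ge1$ is an integer. They satisfy (4.2) with $\gamma=2s$, and $\kappa\asymp n^{2s}$. Fix $\alpha$ and $\sigma$, and generate $q$ from a standard Gaussian vector $x^*$ through Lemma 2.1. With probability tending to one, Theorem 3.4(c) applies with $\beta=1$, $\delta=\frac12$, and $R=O(\sqrt{\ln n})$. The unmodified Method 1, started at zero, then reaches $\|e^k\|_\infty\le\epsilon$, for $0<\epsilon<1$, within
$$O\big((\ln n)^{2s}\ln(\epsilon^{-1}\ln n)\big)$$
outer steps of $O(\ln\ln n)$ sweeps each. The classical bound requires on the order of $n^s$ steps per digit.

## 5. The test problem of Wu and Li

In place of numerical experiments, we analyze the example used in [16].

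**Example 5.1.** Let $a_k=(1+|k|)^{-p}$ and $q=(1,-1,1,-1,\dots)^T$.

**Theorem 5.2.** *Let $0<p<1$, and let $n$ be sufficiently large. The matrices of Example 5.1 satisfy (4.2) with $\gamma=p-1$. The solution is strictly complementary, and $D=\operatorname{diag}((-1)^i)$. For every fixed $\alpha>0$,*
$$\rho(K_\alpha D)\le1-c(p,\alpha)$$
*with $c(p,\alpha)>0$ independent of $n$, whereas*
$$1-\rho(K_{\alpha^*}D)\asymp n^{-(1-p)/2}.$$

*Proof.* *The spectrum.* Put $b_k=\max(a_k-a_n,0)$ and $d_s=b_{s-1}-2b_s+b_{s+1}$. Then $d_s\asymp s^{-p-2}$ for $1\le s<n$, and $d_n\asymp n^{-p-1}$. Summing by parts twice gives
$$\varphi_j=\sum_{s=1}^nd_s\frac{\sin^2(s\theta_j/2)}{\sin^2(\theta_j/2)}+a_n\sum_{|k|<n}e^{\mathrm ik\theta_j},$$
where the quotient is $s^2$ for $j=0$. The quotient is $\lesssim\min(s,1/h_j)^2$, and it is $\gtrsim s^2$ for $s\le\max(1,1/h_j)$. Hence the first sum is $\asymp h_j^{p-1}$. The second term is $\pm a_n=o(1)$ for $j\neq0$, and it is positive and $O(n^{1-p})$ for $j=0$. This proves (4.2). Theorem 4.3(a) now gives the assertion about $\alpha^*$.

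*The active set.* We use a convexity argument; compare [1]. Let $A'=(a_{2(r-s)})$ be the submatrix on the even indices, and let $z'$ solve LCP$(-\mathbf 1,A')$. Then $z'\neq0$ and $A'z'\ge\mathbf 1$, with equality on the support of $z'$.

The sequence $k\mapsto(A'z')_k$ is strictly convex between consecutive points of the support. It is strictly decreasing as $k$ moves outward from either extreme point of the support. An index outside the support would therefore have $(A'z')_k<1$, which is impossible. Thus $z'>0$. Extending $z'$ by zero solves Example 5.1, with $w_i\ge1$ at the odd indices.

*Fixed $\alpha$.* Constants may now depend on $\alpha$, and $\psi_j\lesssim h_j^{p-1}$. Let $x$ be supported on indices of one parity, and put $y_k=x_k-x_{k-1}$ for $1\le k\le n$, with $x_0=0$. Then $x^Ty=\|x\|^2$ and
$$\hat y_j=(1-e^{\mathrm i\theta_j})\hat x_j+(2n)^{-1/2}x_ne^{\mathrm i(n+1)\theta_j}.$$
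Both $\max_j|1-e^{\mathrm i\theta_j}|^2\psi_j$ and $n^{-1}\sum_j\psi_j$ are bounded, so $y^T\Psi y\lesssim\|x\|^2$. Consequently,
$$x^T\Psi^{-1}x\ge\frac{(x^Ty)^2}{y^T\Psi y}\gtrsim\|x\|^2.$$

Let $I_+$ and $I_-$ be the even and the odd indices. For arbitrary $x$, apply the last estimate to $x-P_\pm x$ and use $\Psi^{-1}\preceq I$. This yields
$$\|x\|^2\lesssim x^T\Psi^{-1}x+\|P_\pm x\|^2.$$
Lemma 3.3 with $E=D$ and $\vartheta=1$ now bounds $\rho(KD)^2\le\|KDK\|$ away from $1$. □

The theorem covers the value $p=0.9$ tested in [16]. It concerns the asymptotic factor only, and makes no claim about the number of steps taken before the signs settle.

## 6. Conclusions

For Toeplitz LCPs with positive definite circulant and skew-circulant parts, the local rate of MCSCS with sufficiently many inner sweeps is controlled, for almost all active sets, by a trimmed spectrum. The order of the trimming is optimal. For symmetric power-law spectra and exact inner solves, the classical parameter has the worst-case order of convergence on every active set, while the trimmed parameter makes the number of steps per digit polylogarithmic on almost all of them.

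Two questions remain open. Our global bounds require either clipping or decay of the entries, and we do not know whether both can be dropped. We also have not proved the matching bound of Theorem 4.3(c) for negative exponents.

## References

[1] A. Alfonsi, A. Schied, and A. Slynko, *Order book resilience, price manipulation, and the positive portfolio problem*, SIAM J. Financial Math., 3 (2012), pp. 511–533.

[2] Z.-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl., 17 (2010), pp. 917–933.

[3] D. Boley, *Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs*, SIAM J. Optim., 23 (2013), pp. 2183–2207.

[4] E. Candès and J. Romberg, *Sparsity and incoherence in compressive sampling*, Inverse Problems, 23 (2007), pp. 969–985.

[5] J.-M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973), pp. 251–270.

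[6] J.-L. Dong and M.-Q. Jiang, *A modified modulus method for symmetric positive-definite linear complementarity problems*, Numer. Linear Algebra Appl., 16 (2009), pp. 129–143.

[7] R. Dudeja, S. Sen, and Y. M. Lu, *Spectral universality of regularized linear regression with nearly deterministic sensing matrices*, arXiv:2208.02753.

[8] P. Giselsson and S. Boyd, *Linear convergence and metric selection for Douglas–Rachford splitting and ADMM*, IEEE Trans. Automat. Control, 62 (2017), pp. 532–544.

[9] B. Kumar, A. K. S. Sengar, and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review*, arXiv:2611.23948.

[10] M. K. Ng, *Circulant and skew-circulant splitting methods for Toeplitz systems*, J. Comput. Appl. Math., 159 (2003), pp. 101–108.

[11] A. U. Raghunathan and S. Di Cairano, *ADMM for convex quadratic programs: Q-linear convergence and infeasibility detection*, arXiv:1411.7288.

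[12] S. Rangan, P. Schniter, and A. K. Fletcher, *Vector approximate message passing*, IEEE Trans. Inform. Theory, 65 (2019), pp. 6664–6684.

[13] M. Rudelson, *Random vectors in the isotropic position*, J. Funct. Anal., 164 (1999), pp. 60–72.

[14] M. J. Todd, *Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems*, Math. Programming, 35 (1986), pp. 173–192.

[15] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012), pp. 389–434.

[16] M. Wu and C. Li, *Modulus-based circulant and skew-circulant splitting iteration method for the linear complementarity problem with a Toeplitz matrix*, Electron. Trans. Numer. Anal., 55 (2022), pp. 391–400.
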